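# Sharp Subsampling Bounds for Multi-Order Graph Neural Networks with Singular Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a graph neural network on small induced subgraphs saves computation, provided that the subgraphs preserve what the network uses. For linear multi-order networks with singular pooling, this is the family of Gram matrices of the propagated features. In this paper, we determine their worst-case subsampling error up to absolute constants. Suppose that the degrees lie in $[d,\kappa d]$, the feature vectors have norm at most one, and $m=\rho N$ of the $N$ vertices are sampled uniformly. With probability at least $1-e^{-r}$, the largest error over the first $K$ orders is
$$O\Big(\frac{K}{\rho d}+\sqrt{\frac{K\kappa r}{m}}\Big).$$
The bound previously obtained for SMaRS-GNN decays as $\sqrt{\log m/(\rho d)}$ and requires sampled degrees of at least logarithmic size. Our bound has no such requirement. For $\rho\le1/2$ and $\kappa\ge2$, we prove a lower bound that matches it jointly in depth, degree, degree ratio, sample size, and confidence. We also show that, under gap and margin conditions, predicted labels are preserved with exponentially high probability once the sampled degree exceeds a threshold independent of the graph size.

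## 1 Introduction

The cost of message passing grows with the size of a graph and with the number of neighborhood orders. Keeping a fraction $\rho$ of the vertices leaves about a fraction $\rho^2$ of the edges, so vertex sampling offers large savings. To choose $\rho$, one needs to know how much the learned representation changes.

Anonymous (2026) studied this question for SMaRS-GNN, which combines the multi-order actors of Zhou et al. (2025) with the singular pooling of Ennadir et al. (2025). They reduced prediction stability to the preservation of feature Gram matrices. Their main result, Theorem 3.1, bounds the Gram error by a sampling term and a propagation term, and their Proposition B.4 makes it explicit under degree conditions. Three issues remain.

1. First, the bound adds up the magnitudes of the errors at individual vertices. A Gram matrix averages over vertices, so these errors may cancel.
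2. Second, every sampled degree must concentrate. This excludes large graphs of bounded degree, and the extension to sparse graphs is posed there as an open problem.
3. Third, no lower bound is given, so the true cost of depth, unequal degrees, and high confidence is unknown.

We make three contributions.

- First, we prove a Gram bound that decays as the inverse of the sampled degree, in place of its inverse square root, plus a sub-Gaussian term of order $m^{-1/2}$. It holds without any assumption on the size of the sampled degrees.
- Second, we construct graphs that attain this bound in all parameters simultaneously.
- Third, we derive exponentially small probabilities of label disagreement, including for graphs of bounded degree.

**Relation to prior work.** The closest result is that of Anonymous (2026), with which we compare in Section 3.1. Wang et al. (2026) use the same sampling design and study the bias and implicit regularization of a node-level training objective. Krishnagopal (2026) controls embedding Gram matrices under spectral sparsification, which keeps all vertices. For nonlinear networks on latent position graphs with at least logarithmic degrees, transferability errors of inverse square-root order in the degree are known (Keriven et al., 2020; Keriven & Viegas, 2026). Divol (2026) obtains a similar order for the relative error of empirical Laplacian eigenvalues under geometric conditions. Motif counts under vertex sampling are well understood (Klusowski & Wu, 2018; Bhattacharya et al., 2022), but they are polynomials of fixed degree in the sampling indicators. Our statistic involves recomputed degrees and a growing number of steps, on a graph with no assumed model.

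Several proof ideas are borrowed. Conditioning on a rare event and using the entropy chain rule follows Marton (1996), and the martingale for sampling without replacement is that of Serfling (1974). The split into linear and quadratic terms is a Hoeffding (1948) decomposition. Lemma A.2 is modeled on Bellman function proofs of Carleson embedding (Nazarov et al., 1999), and its hypothesis has the form of an empirical Bernstein bound (Maurer & Pontil, 2009).

## 2 Setting

Let $G$ be a simple undirected graph on $[N]$ with adjacency matrix $A$, degree matrix $D=\operatorname{diag}(d_i)$, and features $X\in\mathbb R^{N\times p}$ with rows $x_i$. Throughout, $d\ge1$ is an integer and
$$d\le d_i\le\kappa d,\qquad \|x_i\|_2\le M\qquad\text{for all } i. \tag{1}$$

### 2.1 Multi-order actors and singular pooling

Put $\mathcal L=D^{-1/2}AD^{-1/2}$ and $F_k=\mathcal L^kX$. In SMaRS-GNN, the actor of order $k$ computes a unit leading right singular vector $v_k$ of $F_kW_A$. The predicted label maximizes the logits
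$$s(G)=W_o\sum_{k=1}^K\alpha_k\tau v_k+b_o .$$
The parameters $W_A,W_o,b_o,\alpha_k$ and the scale $\tau>0$ are held fixed.

### 2.2 Induced subgraphs and Gram matrices

Let $S$ be a uniform subset of $[N]$ of size $m\ge2$. Write $F[S]$ for the rows of $F$ indexed by $S$. Let $\mathcal L_s$ be the normalized adjacency matrix of $G[S]$, formed with the degrees of $G[S]$ and with zero rows at isolated vertices. Define
$$F_{k,s}=\mathcal L_s^kX[S],\qquad Q_k=\frac{F_k^\top F_k}{N},\qquad Q_{k,s}=\frac{F_{k,s}^\top F_{k,s}}{m}.$$
The vector $v_k$ is a leading eigenvector of $W_A^\top Q_kW_A$, so the error of interest is
$$\mathcal E_K=\max_{1\le k\le K}\|Q_{k,s}-Q_k\|_F .$$
We write $\rho=m/N$ and $\Delta=\rho d$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

## 3 Theoretical Results

For $r\ge1$, set
$$\varepsilon(r)=\min\Big\{1,\ \frac K\Delta+\sqrt{\frac{K\kappa r}{m}}\Big\}.$$
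We show that this is the worst-case order of $\mathcal E_K$ and then apply the result to prediction. The proofs are in Appendices A–C.

### 3.1 A sharp bound for the Gram matrices

**Theorem 3.1 (Sampling and propagation errors).** *Assume (1). For every $K\ge1$ and $r\ge1$, each of the following holds with probability at least $1-e^{-r}$:*
$$\mathcal E_K\le CM^2\varepsilon(r), \tag{2}$$
$$\max_{k\le K}\frac{\|F_{k,s}-F_k[S]\|_F^2}{m}\le CM^2\Big(\frac K\Delta+\frac{K\kappa r}{m}\Big). \tag{3}$$
*Moreover, $(\mathbb E\,\mathcal E_K^r)^{1/r}\le CM^2\varepsilon(r)$.*

**Remark (Comparison with the earlier bound).** Take $d=d_{\min}$, $\kappa=d_{\max}/d_{\min}$, and failure probability $\eta$. The explicit bound of Anonymous (2026, Corollary B.5) concerns the operator norm and requires $\Delta\gtrsim\log(m/\eta)$. For $m\le N/2$, its value at order $K$ is at least
$$cM^2\kappa K\sqrt{\frac{\log m+1/\eta}{\Delta}} .$$
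Since $\kappa/m\le1/\Delta$, we have $\varepsilon(r)\le2\sqrt{Kr/\Delta}$. Hence (2), with $r=\log(e/\eta)$, is always smaller by a factor of order at least $\kappa\sqrt K$. The gain can be much larger. For fixed $K,\kappa,\eta$ and $\Delta=\sqrt m$, the rate improves from $m^{-1/4}\sqrt{\log m}$ to $m^{-1/2}$.

**Remark (Source of the gain).** Inserting (3) into the earlier argument would still give $\sqrt{K/\Delta}$. We instead expand $Q_{k,s}-Q_k$ to second order in the sampling indicators. The linear term is an average over the whole sample and has order $\sqrt{K\kappa r/m}$. Everything else has the order of the right side of (3).

### 3.2 A matching lower bound

**Theorem 3.2 (Optimality).** *Let $N\ge10d$, $2\le m\le N/2$, $2\le\kappa\le N/d$, and $K\ge1$. For every $r\ge1$, some graph with scalar features satisfies (1) and*
$$(\mathbb E\,\mathcal E_K^r)^{1/r}\ge cM^2\varepsilon(r).$$
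*There is also an absolute constant $r_0$ such that, for every $r\ge r_0$, some such instance satisfies*
$$\mathbb P\{\mathcal E_K\ge cM^2\varepsilon(r)\}\ge e^{-r}.$$

The features are scalar, so the lower bound also applies to the operator norm. In this parameter range, the worst-case expected error tends to zero exactly when $\Delta/K\to\infty$. For small $\epsilon$ and $r\ge r_0$, a uniform guarantee of error $M^2\epsilon$ with confidence $1-e^{-r}$ holds, up to constants, if and only if
$$\Delta\gtrsim K/\epsilon\qquad\text{and}\qquad m\gtrsim K\kappa r/\epsilon^2 .$$

### 3.3 From Gram matrices to predicted labels

We use the gap, orientation, and margin conditions of Anonymous (2026). Suppose that $W_A^\top Q_kW_A$ has dimension at least two and leading eigenvalue gap $\delta_k>0$. On both graphs, the sign of the pooled vector is chosen to give a positive inner product with a fixed unit anchor. Suppose that this inner product equals $\zeta_k>0$ on $G$, and that the two largest logits on $G$ differ by $\gamma>0$. Set
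$$\varepsilon_*=\frac1{\|W_A\|_{\rm op}^2}\min\Big\{\min_k\frac{\delta_k\zeta_k}{4},\ \frac{\gamma}{6\tau\|W_o\|_{2\to\infty}\sum_k|\alpha_k|/\delta_k}\Big\},$$
where $\|W_o\|_{2\to\infty}$ is the largest row norm.

**Corollary 3.3 (Prediction stability).** *Assume (1) and $\Delta\ge CM^2K/\varepsilon_*$. Then the labels predicted on $G$ and $G[S]$ differ with probability at most*
$$\exp\Big(1-\frac{c\,m\,\varepsilon_*^2}{M^4K\kappa}\Big).$$

The degree requirement involves neither the graph size nor the confidence level. It allows samples in which a positive fraction of the vertices are isolated.

## 4 Discussion

The sampled degree and the sample size have separate roles. The degree controls a bias of order $K/\Delta$, which averaging Gram matrices over more sampled views cannot remove. The sample size controls the fluctuation, and unequal degrees affect only this term.

Some questions remain. Our constants are not optimized, and we do not determine the sharp rate as $\rho\to1$. The lower bound concerns the matrices $Q_{k,s}$ that the network computes, so it leaves room for a bias-corrected estimator. The expansion also uses the linearity of the actors.

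## A Proof of the upper bound

### A.1 Notation and plan

By scaling, take $M=1$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a function $f$ from $[N]$ to a Euclidean space and $w\in\mathbb R^N$, put
$$\|f\|^2=\sum_j|f(j)|^2,\qquad \|f\|_D^2=\sum_jd_j|f(j)|^2,\qquad \langle w,f\rangle=\sum_jw_jf(j).$$
For an array $B$ with entries in a Euclidean space, put $w^\top Bw'=\sum_{i,j}w_iw'_jB_{ij}$. For vectors, put $u\odot v=(uv^\top+vu^\top)/2$, so that $|u\odot v|\le|u||v|$. Let $\Lambda=\kappa\Delta$, and let $e(U,R)$ count the edges between disjoint sets $U$ and $R$.

The matrix $P=D^{-1}A$ is stochastic and is a self-adjoint contraction for $\|\cdot\|_D$. With $F_l(i)$ denoting row $i$ of $F_l$, define $g_l(i)=\sqrt{d/d_i}\,F_l(i)$. Then
$$g_l=P^lg_0,\qquad |g_l(i)|\le1,\qquad |F_l(i)|^2\le d_i/d\le\kappa,\qquad \|g_0\|_D^2\le dN. \tag{4}$$
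Both $\mathcal L$ and $\mathcal L_s$ are contractions. Hence $Q_k$ and $Q_{k,s}$ have trace at most one, and $\mathcal E_K\le2$.

We will bound the mean error conditional on an arbitrary event of probability at least $e^{-r}$. Section A.2 describes the sample under such conditioning. Sections A.3–A.5 are deterministic, and Section A.6 combines the two parts.

### A.2 A uniform sample conditioned on a rare event

**Lemma A.1 (Decomposition of the sample).** *Let $m<N$ and $1\le r\le m$. Let $\mathcal A$ be an event determined by $S$ with $\mathbb P(\mathcal A)\ge e^{-r}$, and let $\mathbb E_{\mathcal A}$ denote conditional expectation. There are a random partition $S=U\cup R$ and random vectors $y,b$ with $\mathbf 1_U=\rho\mathbf 1+y+b$ such that:*

*(a) $\mathbb E_{\mathcal A}|R|\le8r$, $\ \max_j|b_j|\le2\rho$, and $\mathbb E_{\mathcal A}\|b\|^2\le16\rho r$.*

*(b) For deterministic $f$, $\mathbb E_{\mathcal A}|\langle y,f\rangle|^2\le2\rho\|f\|^2$. If $f(i)=0$, then also $\mathbb E_{\mathcal A}[\mathbf 1_U(i)|\langle y,f\rangle|^2]\le C\rho^2\|f\|^2$.*

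*(c) For every finite family of deterministic arrays $B^t$,*
$$\mathbb E_{\mathcal A}\max_t|y^\top B^ty|\le4m\max_{t,i,j}|B^t_{ij}|+4\rho\Big(\sum_{t,i,j}|B^t_{ij}|^2\Big)^{1/2}.$$

*(d) $\mathbb E_{\mathcal A}\,e(U,R)\le C(m+\Lambda r)$.*

*Proof.* Generate $S$ by successive uniform draws $j_1,\dots,j_m$ without replacement. In the rest of this proof, all probabilities and expectations are conditional on $\mathcal A$.

*Construction.* Let $\mu_s$ be the uniform probability vector on the vertices not drawn before time $s$. Write the law of $j_s$ given the past as $w_s\mu_s$, with the product taken coordinatewise. Put $\varphi(w)=w\log w-w+1$ and $I_s=\langle\mu_s,\varphi(w_s)\rangle$. Conditioning on an event of probability at least $e^{-r}$ gives relative entropy at most $r$, so the chain rule yields $\mathbb E\sum_sI_s\le r$.

Set $a_s=\mathbf 1\{w_s(j_s)\le2\}$. Place $j_s$ in $U$ if $a_s=1$ and in $R$ otherwise. Let $w'_s=w_s\mathbf 1\{w_s\le2\}$ and
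$$c_s=\frac{N-m}{N-s},\qquad p_s=\frac{c_s}{N-s+1}.$$
Then $0\le1-c_s\le\rho$ and $\sum_sp_s=\rho$. Let $\delta_j$ denote the $j$th coordinate vector. Summing the identity $\mu_s-\mu_{s+1}=(\delta_{j_s}-\mu_s)/(N-s)$ gives
$$\mathbf 1_S-\rho\mathbf 1=\sum_sc_s(\delta_{j_s}-\mu_s).$$
The claimed decomposition therefore holds with $y=\sum_sy^{s}$, where
$$y^{s}=c_s(a_s\delta_{j_s}-w'_s\mu_s),\qquad b=\sum_sc_s(w'_s-1)\mu_s-\sum_s(1-c_s)(1-a_s)\delta_{j_s}.$$

*Part (a).* For $w\ge0$,
$$w\mathbf 1\{w>2\}+(w\mathbf 1\{w\le2\}-1)^2\le8\varphi(w).$$
Indeed, $\varphi''\ge1/2$ on $(0,2]$, while $\varphi(w)/(w+1)$ is increasing on $[2,\infty)$ and exceeds $1/8$ at $2$. It follows that
$$\mathbb E|R|+\mathbb E\sum_s\langle\mu_s,(w'_s-1)^2\rangle\le8r.$$
Each of the two sums defining $b$ has coordinates of magnitude at most $\rho$. By Cauchy–Schwarz,
$$\|b\|^2\le2\rho\sum_s\langle\mu_s,(w'_s-1)^2\rangle+2\rho^2|R|.$$
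This proves (a).

*Part (b).* The $y^s$ are martingale differences. For any $f$ determined before draw $s$,
$$\mathbb E\big[|\langle y^s,f\rangle|^2\mid j_1,\dots,j_{s-1}\big]\le c_s^2\langle w'_s\mu_s,|f|^2\rangle\le2p_s\|f\|^2. \tag{5}$$
Summing proves the first claim, which implies the second when $\rho>1/2$.

Suppose $\rho\le1/2$, so that all coordinates of $w'_s\mu_s$ are at most $4/N$. Write $\mathbf 1_U(i)=\sum_s\iota_s$ with $\iota_s=a_s\mathbf 1\{j_s=i\}$. Given the past, $\iota_s=1$ has probability at most $4/N$. Split $y=y^{<s}+y^s+y^{>s}$. Conditioning just before and just after draw $s$, respectively, and using (5), we obtain
$$\mathbb E\,\iota_s|\langle y^{<s},f\rangle|^2\le\frac{8\rho}N\|f\|^2,\qquad \mathbb E\,\iota_s|\langle y^{>s},f\rangle|^2\le\frac{8\rho}N\|f\|^2.$$
On $\{\iota_s=1\}$, the assumption $f(i)=0$ gives
$$|\langle y^s,f\rangle|^2\le\langle w'_s\mu_s,|f|^2\rangle\le4\rho\|f\|^2.$$
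Summing the three contributions over $s\le m$ proves (b).

*Part (c).* Each $y^s$ has $\ell_1$ norm at most $2$, so $|\sum_s(y^s)^\top By^s|\le4m\max_{i,j}|B_{ij}|$. The rest of $y^\top By$ is the martingale $\sum_s\langle y^s,f_s\rangle$, where $f_s(j)=\sum_iy^{<s}_i(B_{ij}+B_{ji})$. Two applications of (5) bound its second moment by $16\rho^2\sum_{i,j}|B_{ij}|^2$. Finally, bound the maximum over $t$ by the square root of the sum of squares.

*Part (d).* If $\rho>1/2$, then $e(U,R)\le\kappa d|R|\le2\Lambda|R|$. Suppose $\rho\le1/2$. Given the past, a draw is both placed in $U$ and adjacent to a specified vertex with probability at most $4\kappa d/N=4\Lambda/m$. The crossing edges whose endpoint in $R$ is drawn first therefore have expected number at most $4\Lambda\,\mathbb E|R|$.

For the other crossing edges, let $\ell_s(j)$ count the neighbors of $j$ placed in $U$ before time $s$. The same probability bound gives $\mathbb Ee^{\ell_s(j)}\le e^{4(e-1)\Lambda}\le e^{7\Lambda}$. With $\xi_s(j)=(\ell_s(j)-7\Lambda)_+$, these edges number at most $7\Lambda|R|+\sum_s\xi_s(j_s)$. Young's inequality $w\xi\le\varphi(w)+e^\xi-1$ gives
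$$\mathbb E\,\xi_s(j_s)\le\mathbb EI_s+\frac2N\sum_j\mathbb Ee^{\ell_s(j)-7\Lambda}\le\mathbb EI_s+2.$$
Summing over $s$ and using $r\le m$ proves (d). □

### A.3 Accumulation of propagation errors

The next lemma shows that local errors accumulate additively over the propagation steps.

**Lemma A.2 (Approximate propagation).** *Let $\Pi$ be a stochastic matrix on a finite set, reversible with respect to positive weights $\pi_i$. Let $u_0,\dots,u_t$ be vector-valued functions with $|u_l|\le1$. Define*
$$z_l=\Pi u_{l-1}-u_l,\qquad \sigma_l(i)=\sum_j\Pi_{ij}|u_{l-1}(j)-u_l(i)|^2,\qquad e_l=\Pi^lu_0-u_l.$$
*Suppose that functions $h_l\ge0$ satisfy $|z_l|^2\le h_l(\sigma_l+h_l)$ pointwise, and put $H=\sum_{l=1}^t\langle\pi,h_l\rangle$. Then*
$$\max_{l\le t}\langle\pi,|e_l|^2\rangle\le28H,\qquad \sum_{l=1}^t\langle\pi,|e_{t-l}||z_l|\rangle\le13H.$$

*Proof.* Put $s_l=\sigma_l+h_l$, $\psi_l=2-|u_l|^2\in[1,2]$, and $\beta_l=|e_l|^2/\psi_l\in[0,4]$. Since $2|z_l|\le s_l/2+2h_l$,
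$$\psi_l-\Pi\psi_{l-1}=\sigma_l+2u_l\cdot z_l\ge s_l/2-3h_l. \tag{6}$$
The recursion $e_l=\Pi e_{l-1}+z_l$ gives $|e_l|\le\Pi\sqrt{\beta_{l-1}\psi_{l-1}}+\sqrt{h_ls_l}$. By Cauchy–Schwarz and (6),
$$|e_l|^2\le(\Pi\beta_{l-1}+2h_l)(\Pi\psi_{l-1}+s_l/2)\le(\Pi\beta_{l-1}+2h_l)(\psi_l+3h_l).$$
Also $|e_l|^2/(\psi_l+3h_l)\ge\beta_l(1-3h_l)\ge\beta_l-12h_l$. Therefore
$$\beta_l-\Pi\beta_{l-1}\le14h_l. \tag{7}$$
Since $\beta_0=0$ and $\pi$ is invariant, $\langle\pi,\beta_l\rangle\le14H$. This proves the first claim.

For the second, we sum by parts using reversibility, discard the nonpositive term $-\langle\pi,\psi_0\Pi\beta_{t-1}\rangle$, and apply (7):
$$\sum_{l=1}^t\langle\pi,\beta_{t-l}(\psi_l-\Pi\psi_{l-1})\rangle\le\sum_{l=1}^{t-1}\langle\pi,\psi_l(\beta_{t-l}-\Pi\beta_{t-l-1})\rangle\le28H.$$
By (6) and $\beta_{t-l}\le4$, it follows that $\sum_l\langle\pi,\beta_{t-l}s_l\rangle\le2(28H+12H)=80H$. Finally, $|e_{t-l}||z_l|\le\sqrt{2\beta_{t-l}s_lh_l}$, so Cauchy–Schwarz bounds the required sum by $\sqrt{160}\,H$. □

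### A.4 The coefficients of the expansion

For $l\ge1$ and $t\ge0$, define
$$f_{l,i}(j)=A_{ij}\big(g_{l-1}(j)-g_l(i)\big),\qquad B^t_{ij}=\sum_{l=1}^tg_{t-l}(i)\odot f_{l,i}(j),$$
$$\phi_t(j)=x_j\odot F_t(j)+\frac1d\sum_iB^t_{ij}.$$
Since $g_l=Pg_{l-1}$, we have $\sum_jf_{l,i}(j)=0$, and hence $\sum_jB^t_{ij}=0$. The array $B^t$ is supported on edges, and $|B^t_{ij}|\le2t$.

**Lemma A.3 (Coefficient bounds).** *We have $\sum_{i,j}|B^t_{ij}|^2\le tdN$ and*
$$\|\phi_0\|+\sum_{k=0}^{K-1}\|\phi_{2k+2}-\phi_{2k}\|\le C\sqrt{K\kappa N}.$$

*Proof.* For every $u:[N]\to\mathbb R^p$, expanding the square gives
$$\sum_{i,j}A_{ij}|u(j)-Pu(i)|^2=\|u\|_D^2-\|Pu\|_D^2. \tag{8}$$
Write $u_l=P^lu$ and $B^t_{ij}(u)=A_{ij}\sum_{l=1}^tg_{t-l}(i)\odot(u_{l-1}(j)-u_l(i))$. By Cauchy–Schwarz in $l$ and telescoping in (8),
$$\sum_{i,j}|B^t_{ij}(u)|^2\le t\|u\|_D^2. \tag{9}$$
The case $u=g_0$ is the first claim.

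Define the linear map $J_t(u)=(I-P)\sum_{l=0}^tg_{t-l}\odot u_l$. Averaging over the neighbors of $j$ gives
$$\begin{aligned}\frac1{d_j}\sum_iB^t_{ij}(u)&=\sum_{l=1}^t\big[g_{t-l+1}\odot u_{l-1}-P(g_{t-l}\odot u_l)\big](j)\\&=\big[J_t(u)-g_0\odot u_t+P(g_t\odot u_0)\big](j).\end{aligned}$$
By (9) and Cauchy–Schwarz, the left side has $\|\cdot\|_D$ norm at most $\sqrt t\,\|u\|_D$. We conclude that
$$\|J_t(u)\|_D\le(\sqrt t+2)\|u\|_D,\qquad \phi_t(j)=\frac{d_j}d\big[J_t(g_0)+P(g_t\odot g_0)\big](j). \tag{10}$$

Splitting the sums that define $J_{2k+2}(g_0)$ and $J_{2k}(g_0)$ at their middle terms gives
$$J_{2k+2}(g_0)-J_{2k}(g_0)=2J_k(g_{k+2}-g_k)+(I-P)(g_k\odot g_k+g_{k+1}\odot g_{k+1}).$$
Since $|x|^k(1-x^2)\le2/(k+2)$ on $[-1,1]$, the spectral theorem gives
$$\|g_{k+2}-g_k\|_D\le\frac{2}{k+2}\|g_0\|_D.$$
The term involving $I-P$ is the sum of $g_k\odot g_k-P(g_{k+1}\odot g_{k+1})$ and $g_{k+1}\odot g_{k+1}-P(g_k\odot g_k)$. The map $v\mapsto v\odot v$ is $2$-Lipschitz on the unit ball. By Jensen's inequality and (8), each of these two functions has $\|\cdot\|_D$ norm at most $2(\|g_k\|_D^2-\|g_{k+1}\|_D^2)^{1/2}$.

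The increments of the bracket in (10) therefore have total $\|\cdot\|_D$ norm at most
$$\Big(\sum_{k<K}\frac{2(2\sqrt k+5)}{k+2}+4\sqrt K\Big)\|g_0\|_D\le C\sqrt{KdN}.$$
To finish, use $\sum_j(d_j/d)^2|f(j)|^2\le(\kappa/d)\|f\|_D^2$ and $\|\phi_0\|\le\sqrt N$. □

### A.5 A second-order expansion of the Gram matrices

Fix $S$ and any partition $S=U\cup R$, and put $\omega=\mathbf 1_U-\rho\mathbf 1$. Define $\chi(f)=|\langle\omega,f\rangle|^2/(\rho\|f\|^2)$, with $\chi(0)=0$. For $i\in U$, let
$$\theta_0(i)=\chi(A_{i\cdot}),\qquad \theta_l(i)=\chi(f_{l,i})+\chi(|f_{l,i}|^2)\quad(l\ge1).$$
Set $\theta_l(i)=0$ for $i\in R$, and define
$$\Xi=\frac1\Delta\Big(\sum_{l=0}^{2K}\sum_{i\in U}\theta_l(i)+K\,e(U,R)\Big)+\kappa|R|.$$

**Proposition A.4 (Expansion).** *For every $k\le K$, we have $|F_{k,s}-F_k[S]|^2\le C\,\Xi$ and*
$$\Big|m(Q_{k,s}-Q_k)-\langle\omega,\phi_{2k}\rangle-\frac1\Delta\,\omega^\top B^{2k}\omega\Big|\le C\,\Xi.$$

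*Proof.* Let $n_i$ be the degree of $i$ in $G[S]$, and let $o_i$ count the edges at $i$ that join $U$ to $R$. We apply Lemma A.2 to simple random walk on the nonisolated vertices of $G[S]$, with $\pi_i=n_i$, $t=2k$, and $u_l=g_l\mathbf 1_U$.

*Local errors.* Fix $i\in U$ and abbreviate $f=f_{l,i}$ and $\theta=\theta_l(i)$. Put $V=\rho\|f\|^2$ and $\widehat V=\sum_{j\in U}|f(j)|^2$. Since $|f|\le2$, we have $(\widehat V-V)^2\le4\theta V$, which implies $V\le2\widehat V+4\theta$. Since $f$ sums to zero,
$$\Big|\sum_{j\in U}f(j)\Big|^2=|\langle\omega,f\rangle|^2\le\theta V\le2\theta(\widehat V+2\theta).$$
The sum on the left is the contribution of the noncrossing edges to $n_iz_l(i)$, and $\widehat V$ is their contribution to $n_i\sigma_l(i)$. For $i\in R$, both contributions are zero.

In either case, let $V'$ be the contribution of the crossing edges to $n_i\sigma_l(i)$. Their contribution to $n_iz_l(i)$ has norm at most $\sqrt{o_iV'}$. Cauchy–Schwarz now gives
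$$|n_iz_l(i)|^2\le(2\theta_l(i)+o_i)\big(n_i\sigma_l(i)+2\theta_l(i)\big).$$
Thus Lemma A.2 applies with $h_l(i)=(2\theta_l(i)+o_i)/n_i$, and $H\le4\Delta\,\Xi$.

*Propagation across orders.* Let $\widehat F_l$ have rows $\sqrt{n_i/\Delta}\,u_l(i)$ for $i\in S$. Define
$$Z_l=\mathcal L_s\widehat F_{l-1}-\widehat F_l\quad(l\ge1),\qquad E_l=\mathcal L_s^l\widehat F_0-\widehat F_l=\sum_{a=1}^l\mathcal L_s^{l-a}Z_a.$$
Their rows are $\sqrt{n_i/\Delta}\,z_l(i)$ and $\sqrt{n_i/\Delta}\,e_l(i)$, and they vanish at isolated vertices. Lemma A.2 gives
$$\max_{l\le t}|E_l|^2\le C\,\Xi,\qquad \sum_{l=1}^t|E_{t-l}^\top Z_l|\le C\,\Xi. \tag{11}$$

*Degree normalization.* For $i\in U$, we have $\widehat F_l(i)=T_iF_l(i)$ with $T_i=\sqrt{n_i/(\rho d_i)}$. The vertex $i$ has $n_i-o_i$ neighbors in $U$, so $(\sqrt{n_i-o_i}-\sqrt{\rho d_i})^2\le\theta_0(i)$. Hence
$$\sum_{i\in U}(1-T_i)^2\frac{d_i}d=\frac1\Delta\sum_{i\in U}(\sqrt{n_i}-\sqrt{\rho d_i})^2\le\frac2\Delta\sum_{i\in U}(o_i+\theta_0(i))\le2\,\Xi. \tag{12}$$
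The rows of $\widehat F_l$ indexed by $R$ vanish. By (4) and (12), $|F_l[S]-\widehat F_l|^2\le3\,\Xi$ for all $l$. In particular, $Z_0:=X[S]-\widehat F_0$ satisfies $|Z_0|^2\le3\,\Xi$. The first claim follows from
$$F_{k,s}-F_k[S]=\mathcal L_s^kZ_0+E_k+(\widehat F_k-F_k[S]).$$

*The Gram matrix.* We have $mQ_{k,s}=(\widehat F_0+Z_0)^\top\mathcal L_s^t(\widehat F_0+Z_0)$. Since $\mathcal L_s$ is symmetric, $\widehat F_0^\top E_t=\sum_{l=1}^t(\widehat F_{t-l}+E_{t-l})^\top Z_l$. Thus $mQ_{k,s}$ is the symmetric part of
$$(\widehat F_0+2Z_0)^\top\widehat F_t+\sum_{l=1}^t\widehat F_{t-l}^\top Z_l+\Big[\sum_{l=1}^tE_{t-l}^\top Z_l+2Z_0^\top E_t+Z_0^\top\mathcal L_s^tZ_0\Big].$$
The bracket has norm at most $C\,\Xi$ by (11). The first term has symmetric part $\sum_{i\in U}\{1-(1-T_i)^2\}\,x_i\odot F_t(i)$, in which the terms containing $(1-T_i)^2$ are controlled by (4) and (12). The second term has symmetric part
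$$\frac1\Delta\sum_{l=1}^t\sum_{i\in U}\sum_{j\in S}A_{ij}\,g_{t-l}(i)\odot\big(u_{l-1}(j)-g_l(i)\big),$$
in which the terms with $j\in R$ have total norm at most $t\,e(U,R)/\Delta$. Up to an error of norm $C\,\Xi$, the matrix $mQ_{k,s}$ therefore equals
$$\sum_{i\in U}x_i\odot F_t(i)+\frac1\Delta\mathbf 1_U^\top B^t\mathbf 1_U.$$
Substitute $\mathbf 1_U=\rho\mathbf 1+\omega$, and use $\rho X^\top F_t=mQ_k$ and $\sum_jB^t_{ij}=0$. This proves the second claim. □

### A.6 Proof of Theorem 3.1

There is no error if $m=N$. If $r>m$, then (2) and (3) hold deterministically, because their left sides are at most $2$ and $2+2\kappa$. Otherwise, take any event $\mathcal A$ as in Lemma A.1 and use its partition, so that $\omega=y+b$. Put
$$\vartheta=\frac K\Delta+\frac{K\kappa r}m.$$

*The remainder.* Let $f_i$ be any deterministic function supported on the neighbors of $i$. By Cauchy–Schwarz,
$$\sum_{i\in U}\chi(f_i)\le2\sum_{i:f_i\ne0}\frac{\mathbf 1_U(i)|\langle y,f_i\rangle|^2}{\rho\|f_i\|^2}+\frac2\rho\sum_jb_j^2(A\mathbf 1_U)_j.$$
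By Lemma A.1(b), the first term has conditional mean at most $C\rho N=Cm$. For the second, the bound $|b_j|\le2\rho$ gives
$$(A\mathbf 1_U)_j\le3\Lambda+|\langle y,A_{j\cdot}\rangle|\le4\Lambda+\langle y,A_{j\cdot}\rangle^2/\Lambda.$$
The second term is thus at most $8\Lambda\|b\|^2/\rho+(8\rho/\Lambda)\sum_j\langle y,A_{j\cdot}\rangle^2$. By parts (a) and (b), its conditional mean is at most $C(\Lambda r+m)$.

Apply this estimate to the $4K+1$ families that define the $\theta_l$. Together with parts (a) and (d), it yields
$$\mathbb E_{\mathcal A}\,\Xi\le Cm\vartheta.$$

*The linear term.* Parts (a) and (b) give $\mathbb E_{\mathcal A}|\langle\omega,f\rangle|\le C\sqrt{\rho r}\,\|f\|$ for deterministic $f$. Write each $\phi_{2k}$ as $\phi_0$ plus a sum of increments. Lemma A.3 then gives
$$\mathbb E_{\mathcal A}\max_{k\le K}|\langle\omega,\phi_{2k}\rangle|\le C\sqrt{K\kappa rm}.$$

*The quadratic term.* By Lemma A.3, $\Sigma:=\sum_{k\le K}\sum_{i,j}|B^{2k}_{ij}|^2\le2K^2dN$. The entries of these arrays have norm at most $4K$ and are supported on edges. Using $\rho^2dN=\Delta m$ and Lemma A.1(a)–(c), we obtain
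$$\begin{aligned}
\mathbb E_{\mathcal A}\max_k|b^\top B^{2k}b|&\le4K\kappa d\,\mathbb E_{\mathcal A}\|b\|^2\le CK\kappa\Delta r,\\
\mathbb E_{\mathcal A}\max_k|b^\top B^{2k}y+y^\top B^{2k}b|&\le(\mathbb E_{\mathcal A}\|b\|^2)^{1/2}(8\rho\Sigma)^{1/2}\le CK\sqrt{r\Delta m},\\
\mathbb E_{\mathcal A}\max_k|y^\top B^{2k}y|&\le16Km+CK\sqrt{\Delta m}.
\end{aligned}$$
Since $2\sqrt{r\Delta m}\le m+r\Delta$, the sum of these bounds is at most $C\Delta m\vartheta$.

*Conclusion.* Proposition A.4 now gives $\mathbb E_{\mathcal A}\mathcal E_K\le C(\vartheta+\sqrt{K\kappa r/m})$. As $\mathcal E_K\le2$, this implies $\mathbb E_{\mathcal A}\mathcal E_K\le C_1\varepsilon(r)$ for an absolute constant $C_1$. If the event $\{\mathcal E_K>C_1\varepsilon(r)\}$ had probability at least $e^{-r}$, taking it as $\mathcal A$ would give a contradiction. This proves (2).

The left side of (3) has conditional mean at most $C\vartheta$, so the same argument proves (3). The moment bound follows by integrating (2), using $\varepsilon(r')\le\sqrt{r'/r}\,\varepsilon(r)$ for $r'\ge r$. □

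## B Proof of the lower bound

### B.1 A hypergeometric estimate

A hypergeometric variable with mean $\mu$ has variance at most $\mu$ and vanishes with probability at most $e^{-\mu}$. We also need a standard type of reverse tail bound.

**Lemma B.1.** *Let $Z$ count the marked items in a uniform sample of size $m\le N/2$ from $N$ items, of which $n\le N/2$ are marked. Put $\mu=mn/N$. For $1\le r\le\mu/144$,*
$$\mathbb P\{Z\le\mu-\sqrt{r\mu}\}\ge\tfrac34e^{-144r}.$$

*Proof.* The probability mass function satisfies
$$\frac{p(z-1)}{p(z)}=\frac{z(N-n-m+z)}{(n-z+1)(m-z+1)}.$$
We have $\mu(N-n-m+\mu)=(n-\mu)(m-\mu)$, and each of the four factors is at least $\mu$. If $0\le h\le\mu/2$ and $z-1\ge\mu-h$, the ratio is therefore at least
$$\Big(\frac{1-h/\mu}{1+h/\mu}\Big)^2\ge e^{-6h/\mu}.$$
Take $s=\lceil(2+\sqrt r)\sqrt\mu\rceil\le4\sqrt{r\mu}$ and $h=s+2\sqrt\mu\le6\sqrt{r\mu}\le\mu/2$. For $|z-\mu|\le2\sqrt\mu$, we obtain $p(z-s)\ge e^{-144r}p(z)$ and $z-s\le\mu-\sqrt{r\mu}$. By Chebyshev's inequality, these values of $z$ have total probability at least $3/4$. □

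### B.2 Proof of Theorem 3.2

Take $M=1$. Let $\Gamma_r$ be the largest value of $(\mathbb E\mathcal E_K^r)^{1/r}$ over graphs satisfying (1) with features in $\{0,\pm1\}$. Put $q=(m-1)/(N-1)\in[\rho/2,\rho]$. Let $\Delta_0\ge2592$ be a sufficiently large absolute constant.

*Cliques.* Any set of at least $d+1$ vertices can be partitioned into cliques with degrees in $[d,2d]$. Partition $[N]$ in this way.

With all features equal to one, $Q_1=1$ and $Q_{1,s}$ is the fraction of sampled vertices that are not isolated. Given $v\in S$, the vertex $v$ is isolated with probability at least
$$\Big(1-\frac m{N-2d}\Big)^{2d}\ge(1-5\rho/4)^{2d}\ge e^{-5\Delta}.$$
Hence $\Gamma_r\ge c$ when $\Delta\le\Delta_0$. Assume from now on that $\Delta>\Delta_0$.

Next use independent random signs as features, and let $n_v$ denote the sampled degree. Averaging over the signs and the sample gives $\mathbb EQ_1=N^{-1}\sum_v1/d_v$. By Cauchy–Schwarz,
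$$\mathbb EQ_{1,s}=\frac1N\sum_v\mathbb E\Big[\frac{\mathbf 1\{n_v>0\}}{n_v}\,\Big|\,v\in S\Big]\ge\frac1N\sum_v\frac{(1-e^{-qd})^2}{qd_v}\ge\frac1N\sum_v\frac3{4qd_v}.$$
Since $q\le1/2$, some fixed choice of signs has bias at least $1/(8\Delta)$. Thus
$$\Gamma_r\ge\frac1{8\Delta}. \tag{13}$$

*Two communities joined by a bridge.* Set
$$k=\min\{K,\lfloor\Delta/\Delta_0\rfloor\},\qquad \ell=\lceil d/k\rceil,\qquad \bar d=\min\{\kappa d,N/5\},\qquad a=\lfloor\bar d/2\rfloor.$$
Then $d/k\le\ell\le\min\{d,2d/k\}$, $a\ge d$, and $\bar d\ge\kappa d/5$.

A block has two classes $V_\pm$ of size $a$, two classes $V'_\pm$ of size $d$, and a bridge $V_0$ of size $\ell$. Join $V_+$ completely to $V'_+\cup V_0$, and join $V_-$ completely to $V'_-\cup V_0$. The feature is $\pm1$ on $V_\pm$ and zero elsewhere.

The block size $n_0$ lies in $[\bar d,5a]$, so $n_0\le N/2$. Take $J=\lfloor N/(2n_0)\rfloor$ disjoint blocks. Cover the remaining vertices by cliques as above, with zero features. This graph satisfies (1), and $\alpha:=2aJ/N\in[1/10,1]$.

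In one block, let $a_\pm,b_\pm,b_0$ count the sampled vertices of $V_\pm,V'_\pm,V_0$. Define
$$\lambda_*=\frac d{d+\ell},\qquad \lambda_\pm=\frac{b_\pm}{b_\pm+b_0},\qquad \lambda=\frac{a_-\lambda_++a_+\lambda_-}{a_++a_-},$$
and give any ratio with zero denominator the value $\lambda_*$. The features form an eigenvector of $\mathcal L^2$ with eigenvalue $\lambda_*$, so $Q_k=\alpha\lambda_*^k$. We will use
$$\lambda_*^k\ge e^{-2},\qquad \frac1{1+(1-x)\ell/d}\ge\lambda_*+\frac x{4k}\quad(0\le x\le1). \tag{14}$$

Let $\mathcal N=\{b_+b_->0\}$. On $\mathcal N$, if $a_+a_->0$, the span of the indicators of $V_\pm\cap S$ is invariant under $\mathcal L_s^2$. The restriction is similar to the transition matrix of the two-step walk between the two classes. That matrix has diagonal entries $\lambda_\pm+(1-\lambda_\pm)a_\pm/(a_++a_-)$, so its eigenvalues are $1$ and $\lambda$. The block therefore contributes at least
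$$(a_++a_-)\lambda^k\mathbf 1_{\mathcal N}$$
to $mQ_{k,s}$. This remains true if $a_+a_-=0$, since the contribution on $\mathcal N$ is then $a_++a_-$.

Fix $v\in V_+$, and let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $v\in S$. By symmetry,
$$\mathbb EQ_{k,s}\ge\alpha\,\mathbb E'[\lambda^k\mathbf 1_{\mathcal N}],\qquad \mathbb E'\lambda=\mathbb E'\lambda_-. \tag{15}$$
The second identity follows from $\mathbb E[(a_++a_-)\lambda]=2\mathbb E[a_+\lambda_-]$.

*Bias.* Suppose $k\ge2$. Conditioning further on $b_-+b_0$ shows that $\mathbb E'\lambda_-=\lambda_*$, and hence $\mathbb E'\lambda=\lambda_*$. Put $\epsilon=(q\ell)^{-1/2}$, and note that $1296\le q\ell\le2\Delta/k$.

By Lemma B.1 with $r=9$, the event $b_0\le(1-3\epsilon)q\ell$ has $\mathbb P'$-probability at least $c$. Given any such value of $b_0$, each of $b_\pm$ is hypergeometric with mean at least $qd$. By Chebyshev's inequality, both are at least $(1-2\epsilon)qd$ with conditional probability at least $1/2$. In that case $b_0/b_\pm\le(1-\epsilon)\ell/d$, so (14) gives $\lambda\ge\lambda_*+\epsilon/(4k)$.

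The quantity $\lambda^k-\lambda_*^k-k\lambda_*^{k-1}(\lambda-\lambda_*)$ is nonnegative by convexity. On the event just described, it is at least $\binom k2\lambda_*^{k-2}(\epsilon/4k)^2\ge c\epsilon^2$. Therefore
$$\mathbb EQ_{k,s}-Q_k\ge\alpha\big(ck/\Delta-2e^{-\Delta/2}\big),$$
with $c$ independent of $\Delta_0$. Choose $\Delta_0$ large enough to absorb the last term. Together with (13), which covers $k=1$, this proves
$$\Gamma_r\ge ck/\Delta. \tag{16}$$
If $k<K$, then $k/\Delta\ge1/(2\Delta_0)$, and the moment bound follows. We may therefore assume $k=K$.

*Fluctuation.* Let $Z$ count the sampled bridge vertices in all blocks. Its mean $\mu=\rho J\ell$ satisfies $\Delta_0\le\mu\le5m/(k\kappa)$. Put $r'=\min\{r,\mu/144\}$ and
$$\delta=\sqrt{r'/\mu}\ge c\min\{1,\sqrt{k\kappa r/m}\}.$$
By Lemma B.1, $\mathbb P\{Z\le(1-\delta)\mu\}^{1/r}\ge c$.

Condition on $Z=z\le(1-\delta)\mu$. The bridge and nonbridge samples are then independent and uniform, and the latter has sampling fraction at least $\rho$. Hence (15) also holds under this conditioning. Let $\mathbb E''$ denote expectation given $Z=z$ and $v\in S$. The counts $b_-$ and $b_0$ are now independent hypergeometric variables with
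$$\mathbb E''b_-\ge\Delta-1,\qquad \mathbb E''b_0\le(1-\delta)\rho\ell.$$
Put $w=b_-+b_0$, $\bar w=\mathbb E''w$, and $\bar\lambda=\mathbb E''b_-/\bar w$. Then, even when $w=0$,
$$\lambda_--\bar\lambda=\frac{b_--\bar\lambda w}{\bar w}+(\lambda_--\bar\lambda)\Big(1-\frac w{\bar w}\Big).$$
The first term on the right has mean zero. Both it and $1-w/\bar w$ have $L^2$ norm at most $\bar w^{-1/2}$. Since $|\lambda_--\bar\lambda|\le1$, the left side has $L^2$ norm at most $2\bar w^{-1/2}$. Taking expectations and applying Cauchy–Schwarz gives $|\mathbb E''\lambda_--\bar\lambda|\le2/\bar w$.

By (14), $\bar\lambda\ge\lambda_*+\delta/(4k)-1/\Delta$. It follows that
$$\mathbb E''\lambda\ge\lambda_*+\frac{\delta}{4k}-\frac C\Delta.$$
The event $\mathcal N$ fails with conditional probability at most $2e^{1-\Delta}$. Using (15) and the tangent to $x^k$ at $\lambda_*$, we obtain
$$\mathbb E[Q_{k,s}-Q_k\mid Z=z]\ge c\delta-Ck/\Delta.$$
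Consequently $\Gamma_r\ge c\delta-Ck/\Delta$. Combining this with (16) gives $\Gamma_r\ge c(\delta+k/\Delta)\ge c\,\varepsilon(r)$.

*Tail probability.* Take an instance attaining $\Gamma_r$. By Theorem 3.1, $(\mathbb E\mathcal E_K^{2r})^{1/(2r)}\le C\varepsilon(r)\le C\Gamma_r$. The Paley–Zygmund inequality, applied to $\mathcal E_K^r$, gives
$$\mathbb P\{\mathcal E_K\ge\Gamma_r/2\}\ge\tfrac14C^{-2r}\ge e^{-r_0r}$$
for an absolute constant $r_0\ge1$. For $r\ge r_0$, apply this with $r/r_0$ in place of $r$, and use $\varepsilon(r/r_0)\ge\varepsilon(r)/\sqrt{r_0}$. □

## C Proof of prediction stability

*Proof of Corollary 3.3.* The deterministic step follows Anonymous (2026, Theorem 3.2). We use Corollary 1 of Yu et al. (2015): if a symmetric matrix with leading gap $\delta>0$ is perturbed by a symmetric matrix $E$, then the unit leading eigenvectors, signed to have nonnegative inner product, differ by at most $2\sqrt2\,\|E\|_{\rm op}/\delta$.

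Suppose $\mathcal E_K\le\varepsilon_*$. Then $W_A^\top Q_kW_A$ is perturbed by at most $\|W_A\|_{\rm op}^2\varepsilon_*\le\delta_k\zeta_k/4$ in operator norm. Its leading eigenvalue remains simple, and the aligned eigenvector moves by at most
$$\xi_k=2\sqrt2\,\|W_A\|_{\rm op}^2\varepsilon_*/\delta_k<\zeta_k.$$
The anchor therefore selects the aligned sign. Each logit changes by at most $\tau\|W_o\|_{2\to\infty}\sum_k|\alpha_k|\xi_k<\gamma/2$, so the label is unchanged.

It remains to bound $\mathbb P\{\mathcal E_K>\varepsilon_*\}$. Take $r=c\,m\varepsilon_*^2/(M^4K\kappa)$ with $c$ sufficiently small. If $r<1$, the claim is trivial. Otherwise, the condition on $\Delta$ makes the right side of (2) at most $\varepsilon_*$, and the probability is at most $e^{-r}$. □
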